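# One Number per Rival: Tight Message Bounds for Continuous, Time-Invariant, Globally Convergent Equilibrium Seeking in CrowdCache

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the CrowdCache game, $N$ mobile devices sell storage at a price that depends only on total supply. The DCrowdCache algorithm finds the Nash equilibrium from any initial state over time-varying undirected graphs, but each message carries $N$ numbers. We determine how far these messages can be shortened.

We consider deterministic, time-invariant algorithms with continuous updates, finite-dimensional states, and messages that do not depend on the current graph. For all linear cost coefficients and all sequences of connected graphs, the state must converge to a limit independent of its initial value. Suppose that all capacities equal $C$ and that one link carries only $d\le N-1$ numbers in one direction. Then the best possible worst-case error, in the total supply to which a device responds, is exactly $(N-1-d)C/2$. We also find the exact value for unequal capacities.

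Exact convergence therefore needs $N-1$ numbers on every link, and we give a broadcast algorithm that attains this. Within this class, the messages of DCrowdCache can be shortened by exactly one number. Moreover, at the limit of every exact algorithm in the class, a device with an interior action can determine all other actions from one neighbor's message.

## I. Introduction

Nguyen, Cheng, Nguyen and Nedić [1] model the crowdsourcing of storage from mobile edge devices (MEDs) as a Cournot game. Their algorithm, DCrowdCache, computes the Nash equilibrium (NE) through local exchanges. It tolerates changing links, and it converges from arbitrary initial vectors. The second property lets it recover from a fault without a coordinated restart.

The algorithm has two drawbacks. Every MED stores and transmits an estimate of every action, which means 512 numbers per message in the base case of [1]. Every MED also ends up knowing what each rival supplies, although privacy is a goal of the framework.

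Both drawbacks appear avoidable, since a MED needs only the sum of its rivals' actions. One number per message suffices if the initial state is prescribed [3], and also if the network is a fixed tree (Remark 2). It is natural to look for a short-message algorithm that handles mobility and arbitrary initialization together.

**Contributions.** We study continuous, time-invariant algorithms with graph-independent messages whose states converge as those of DCrowdCache do (Definition 2 and Assumption 1).

- We find the exact trade-off between accuracy and the message length on a link. With $d$ numbers, nothing beats following the $d$ largest rivals individually and guessing that the others offer half their capacity (Theorems 2 and 4).
- The least message length for exact convergence is $N-1$, for individual messages and for broadcast (Corollary 1).
- In the limit, a MED with an interior action and one neighbor's message can determine the whole action profile to within twice the accuracy in $\ell_1$ norm (Theorem 1).
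- Bounds linear in $N$ survive two relaxations of the convergence requirement. In particular, linear consensus-type algorithms for the unconstrained game need $N$ numbers if their actions converge uniformly over graph sequences, even when their internal states diverge (Theorem 3).

To our knowledge, no earlier lower bound on message length for aggregative NE seeking grows with $N$. All proofs are in the Appendix.

## II. System Model

**Mobile edge devices.** Let $\mathcal I=\{1,\dots,N\}$ with $N\ge3$. As in [1], MED $i$ chooses $x_i\in X_i=[0,C_i]$ to minimize
$$J_i(x)=Q_ix_i^2+h_ix_i-\Big(\bar P-\gamma\sum_jx_j\Big)x_i .$$
The parameters $Q_i,C_i,\gamma>0$ and $\bar P$ are arbitrary, fixed and public. Only $h_i\in\mathbb R$ is private. Making the other parameters public only strengthens a lower bound.

Put $q_i=2(Q_i+\gamma)$ and $u_i=\bar P-h_i$. The game mapping is $Mx-u$, where $M=\operatorname{diag}(2Q_i+\gamma)+\gamma\mathbf 1\mathbf 1^{\mathsf T}$ is positive definite. Hence the NE $x^*$ is unique. The best response to a rival supply $\sigma$ is
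$$\mathrm{BR}_i(\sigma)=\Pi_{X_i}\big[(u_i-\gamma\sigma)/q_i\big].$$

**Definition 1.** A profile $x$ is a *$\delta$-equilibrium* if, for every $i$, we have $x_i=\mathrm{BR}_i(\hat\sigma_i)$ for some $\hat\sigma_i$ with $|\hat\sigma_i-\sum_{j\ne i}x_j|\le\delta$.

Equivalently, each first-order optimality condition is violated by at most $\gamma\delta$. The only $0$-equilibrium is $x^*$.

**Communication.** At time $k$, the MEDs exchange one round of messages over an undirected graph $G_k$ on $\mathcal I$.

**Definition 2.** An *algorithm* gives MED $i$ a state $s^i\in\mathbb R^{n_i}$ and has the form
$$
\begin{aligned}
m_k^{j\to i}&=g_{j\to i}(s_k^j,h_j)\in\mathbb R^{d_{j\to i}},\\
s_{k+1}^i&=f_{i,G_k}\big(s_k^i,h_i,(m_k^{j\to i})_{\{i,j\}\in G_k}\big),\\
x_k^i&=o_i(s_k^i,h_i),
\end{aligned}
$$
where all maps are continuous and $d_{j\to i}\ge1$. It is a *broadcast* algorithm if $g_{j\to i}$ does not depend on $i$. We write $s_{k+1}=T_{G_k}(s_k,h)$.

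The update may depend on the entire current graph. Identities, degrees and Metropolis weights are therefore free, and we do not count them in any message length.

**Definition 3.** An algorithm has *accuracy $\delta$* if, for every $h$, initial state and sequence of connected graphs, every limit point of $(x_k)$ is a $\delta$-equilibrium. It is *exact* if $\delta=0$. A *rest state* for $h$ is a state fixed by $T_G(\cdot,h)$ for every connected $G$.

**Assumption 1.** For every $h$ and every sequence of connected graphs, $s_k$ converges to a limit that does not depend on $s_0$.

No convergence rate is required. With a small step-size, DCrowdCache is an exact broadcast algorithm of length $N$ that satisfies Assumption 1; see [1, Theorem 4] and [2].

## III. Lower Bounds and Privacy Analysis

We begin with what a single link reveals.

**Theorem 1.** *Consider an algorithm with accuracy $\delta$ and MEDs $a\ne b$. Let $s,s'$ be rest states for $h,h'$, with action profiles $x,x'$. Suppose that $h_a=h'_a$, that $x_a=x'_a\in(0,C_a)$, and that each of $m^{a\to b}$ and $m^{b\to a}$ is the same in the two states. Then*
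$$\|x-x'\|_1\le2\delta .$$

Thus, when an exact algorithm is at rest, the cost and state of an interior MED, together with one incoming message, determine $x^*$. Through the first-order conditions they also determine $h_j$ for every interior $j$. Under Assumption 1 the limit is a rest state (Lemma 1), so this disclosure cannot be designed away.

For $d\le N-1$, define
$$\Delta_a(d)=\frac12\min\Big\{\sum_{j\in S}C_j:\ S\subseteq\mathcal I\setminus\{a\},\ |S|=N-1-d\Big\},$$
and set $\Delta_a(d)=0$ for larger $d$. With equal capacities, $\Delta_a(d)=(N-1-d)C/2$ for $d\le N-1$. The following is the main result.

**Theorem 2.** *Let an algorithm satisfy Assumption 1, and let $a\ne b$.*

*(a) If it has accuracy $\delta$, then $\delta\ge\Delta_a(d_{b\to a})$.*

*(b) If it is exact, then $d_{b\to a}\ge N-1$. This remains true if exactness and Assumption 1 are required only for $h$ in some neighborhood of one cost vector whose NE is interior.*

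The theorem places no restriction on memory or on any other message, including the one from $a$ to $b$. It also bounds memory. MED $b$ could send $(s^b,h_b)$ and let $a$ evaluate $g_{b\to a}$, so exactness forces $n_b\ge N-2$. DCrowdCache stores $N$ numbers.

**Remark 1.** The proofs of Theorems 1 and 2 need only paths, which are realized by devices with equal coverage radii standing on a line. The graph may change arbitrarily rarely. Theorem 2(a) uses a bounded range of $\bar P-h_i$, so all costs involved are positive when $\bar P$ is large enough.

Some algorithms have conserved quantities, or internal states that drift while the actions converge [7]. The next theorem does not use Assumption 1.

**Theorem 3.** *(a) Suppose that an algorithm has accuracy $\delta$ and a rest state $\bar s(h)$ depending continuously on $h$. Then $\delta\ge\Delta_a(d_{a\to b}+d_{b\to a}+1)$ for all $a\ne b$.*

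*(b) Consider the unconstrained game, with $X_i=\mathbb R$, and an algorithm*
$$s^i_{k+1}=A_is^i_k+A_i'u_i+E_i\sum_j[W_k]_{ij}(m^j_k-m^i_k).$$
*Here $W_k$ is the Metropolis matrix, the other matrices are constant, and $m_k^i\in\mathbb R^d$ and $x_k^i$ are fixed linear functions of $(s_k^i,u_i)$. Suppose that for every $u$ and $s_0$ we have $x_k\to x^*$ uniformly over sequences of connected graphs. Then $d\ge N$.*

DCrowdCache without its projection has the form in (b), so its message length is optimal in that class.

## IV. Decentralized Algorithms with Shortest Messages

A graph sequence is *$B$-connected* if the union of $G_{tB},\dots,G_{(t+1)B-1}$ is connected for every $t$. We use the Metropolis weights of [1]. They give a link the weight $1/(2+\text{the larger degree of its ends})$ and place the remaining weight on the diagonal.

Fix $L\ge2\max_iQ_i+\gamma(N+1)$. In both algorithms below, MED $i$ forms an estimate $\hat\sigma^i_k$ of rival supply and sets
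$$x^i_{k+1}=(1-\alpha)x^i_k+\alpha\,\Pi_{X_i}\Big[x^i_k-\tfrac1L\big(q_ix^i_k+\gamma\hat\sigma^i_k-u_i\big)\Big].\tag{1}$$
All initial values are arbitrary. The first algorithm is the standard leader-following estimator [4], restricted to a nonempty set $\mathcal T$ of MEDs.

> **Algorithm 1: Partial tracking.** MED $i$ keeps $x^i$ and $z^{ij}$ for $j\in\mathcal T\setminus\{i\}$. If $i\in\mathcal T$, write $z^{ii}=x^i$. At time $k$, MED $i$:
>
> 1. Receives $(z_k^{lj})_{j\in\mathcal T\setminus\{i\}}$ from each neighbor $l$.
> 2. Sets $z_{k+1}^{ij}=\sum_l[W_k]_{il}z_k^{lj}$ for $j\in\mathcal T\setminus\{i\}$.
> 3. Applies (1) with $\hat\sigma_k^i=\sum_{j\in\mathcal T\setminus\{i\}}z_k^{ij}+\frac12\sum_{j\notin\mathcal T\cup\{i\}}C_j$.

Algorithm 1 saves one number by omitting the recipient's own coordinate, which a broadcast cannot do. In the second algorithm, MED $l$ broadcasts estimates of $x^j-2x^l$ for $j\ne l$. Each recipient uses its own action to reconstruct the missing entry $j=l$.

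> **Algorithm 2: Difference broadcast.** MED $i$ keeps $x^i$ and, for $j\ne i$, an estimate $v^{ij}$ of $x^j-x^i$. At time $k$, MED $i$:
>
> 1. Broadcasts the $N-1$ numbers $m_k^{ij}=v_k^{ij}-x_k^i$, $j\ne i$.
> 2. Completes its copy of each neighbor $l$'s message with $m_k^{ll}=(m_k^{li}-x_k^i)/2$.
> 3. Sets $v_{k+1}^{ij}=[W_k]_{ii}v_k^{ij}+\sum_{l\ne i}[W_k]_{il}(m_k^{lj}-m_k^{li})$ for $j\ne i$.
> 4. Applies (1) with $\hat\sigma_k^i=\sum_{j\ne i}(v_k^{ij}+x_k^i)$.

**Theorem 4.** *There is $\alpha_0=\alpha_0(N,B)>0$ with the following property. For $0<\alpha\le\alpha_0$, every $h$, every initial state and every $B$-connected sequence, the state of either algorithm converges linearly to a limit depending only on $h$. The limiting actions of Algorithm 1 form a $\big(\frac12\sum_{j\notin\mathcal T}C_j\big)$-equilibrium. Those of Algorithm 2 form the NE.*

Let $\mathcal T$ consist of $a$ and its $d$ largest rivals by capacity. Then Algorithm 1 sends $d$ numbers to $a$ and at most $d+1$ to any MED. Combining Theorems 2 and 4 gives the exact answers.

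**Corollary 1.** *Among algorithms satisfying Assumption 1:*

*(a) For $1\le d\le N-1$, the best accuracy subject to $d_{b\to a}\le d$ is exactly $\Delta_a(d)$.*

*(b) The least message length of an exact broadcast algorithm is exactly $N-1$.*

Suppose instead that every MED must broadcast $d<N-1$ numbers, and that capacities are equal. Taking $|\mathcal T|=d$ places the best accuracy between $(N-1-d)C/2$ and $(N-d)C/2$. We do not close this gap of $C/2$.

**Remark 2.** The lower bound needs both mobility and arbitrary initialization. Without either one, (1) converges linearly to the NE with scalar messages for small $\alpha$ (Appendix F).

- *Prescribed initialization.* Use the tracker of [3]: $m_k=x_k+\lambda_k$, $\lambda_{k+1}=\lambda_k+(W_k-I)m_k$, $\lambda_0=0$, and $\hat\sigma^i_k=Nm^i_k-x^i_k$.
- *A fixed tree.* Each MED sends each neighbor its own action plus the numbers last received from its other neighbors. Its estimate is the sum of the numbers last received.

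## V. Numerical Illustration

The base case of [1] has $N=512$ and capacities of 16, 32, 48 and 64 GB. Take 128 MEDs of each size and $C_a=64$ GB. The table evaluates Corollary 1(a). Its entries are worst cases over all $h$, not simulation results.

| Message length $d$ | 1 | 16 | 127 | 255 | 383 | 510 | 511 |
|---|---|---|---|---|---|---|---|
| Best accuracy (GB) | 10,176 | 9,696 | 6,144 | 3,072 | 1,024 | 8 | 0 |

Guessing that every rival offers half its capacity achieves 10,232 GB with no communication. Sixteen numbers per message improve on this by about five percent.

## VI. Related Work

Full-profile methods for NE seeking [1], [2], [4], including recent accelerated ones [5], transmit $N$ numbers in this game. Aggregate tracking [3] transmits one but relies on its initialization. The same tension is familiar in dynamic average consensus [6] and distributed optimization. The methods analyzed in [8] handle time-varying graphs but must start in a prescribed subspace. The self-healing methods of [7] start anywhere, but their steady states depend on the graph. The lower bounds in [9], [10] concern the number of rounds. Those in [11] concern time and space for computing input frequencies in anonymous networks.

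Our proofs use several earlier ideas. Measuring communication by the dimension of a message space goes back to Hurwicz and to Mount and Reiter [12]. Jordan [13] showed that stability can require larger messages than verification alone. Splicing two configurations is standard in communication complexity, silent self-stabilization [14] and proof labeling [15]. Degree obstructions to continuous stabilization are associated with Brockett [16].

The parity count in Lemma 2 adapts that of Akopyan, Karasev and Volovikov [17, Theorem 2.3 and Remark 3.1], who follow Gromov. We apply it to the fixed-point equations of a leaf. This yields a sharp bound for one direction of one link, assuming only continuity of the maps.

## VII. Conclusion

Among continuous, time-invariant algorithms with graph-independent messages and the convergence guarantee of DCrowdCache, the aggregative structure of the game saves essentially no communication. Exact convergence costs $N-1$ numbers per message. With equal capacities, each further number removed from a link costs half a capacity in accuracy.

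The results do not cover clock-driven algorithms, discontinuous encodings, or nonlinear algorithms without rest states. We have not optimized convergence speed. The optimal message length when all graphs are promised to be highly connected remains open.

## Appendix

### A. Notation and Cited Results

We write $\mathbb D$ for the closed unit ball of $\mathbb R^{d+1}$ and $S^d$ for its boundary. The Brouwer degree of $\Phi$ on $\Omega$ at $0$ is $\deg(\Phi,\Omega)$. The span of a vector is $\operatorname{sp}(\zeta)=\max\zeta-\min\zeta$. Besides Sard's theorem and the basic properties of degree, we use three published results.

**(F1)** [18], [19]. Let $T:\mathbb R^n\to\mathbb R^n$ be continuous and let $p$ be prime. If a bounded open set $V$ contains all fixed points of $T^p$, then $\deg(I-T^p,V)\equiv\deg(I-T,V)\pmod p$.

**(F2)** [20, Ch. 2, §4]. Let $Z$ be the boundary of a compact $(d+1)$-manifold $\Sigma$, and let $\mathcal M$ be a $d$-manifold without boundary. Suppose that a smooth $f:Z\to\mathcal M$ is homotopic to a map that extends over $\Sigma$. Then every regular value of $f$ has an even number of preimages.

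**(F3)** [21, Ch. III, §3]. For manifolds $Z,\mathcal M$ without boundary, a dense set of maps $f\in C^\infty(Z,\mathcal M)$ has the following property: on $\{(p,p'):p\ne p'\}$, the map $f\times f$ is transverse to the diagonal of $\mathcal M\times\mathcal M$.

### B. Basic Results

**Lemma 1.** *Under Assumption 1, every $h$ has a rest state $\bar s(h)$ to which all trajectories converge, and $\bar s$ is continuous. For every connected $G$, it is the only fixed point of $T_G(\cdot,h)$, and $\deg(I-T_G(\cdot,h),V)=1$ for every bounded open $V\ni\bar s(h)$.*

*Proof.* Take a sequence in which every connected graph occurs infinitely often, and call the limiting state $\bar s$. Passing to the limit along the times at which $G$ occurs gives $T_G(\bar s,h)=\bar s$. For any graph sequence, the trajectory from $\bar s$ is therefore constant. By Assumption 1, all trajectories converge to $\bar s$. In particular, $\bar s$ is the only periodic point of $T=T_G(\cdot,h)$.

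Let $O$ be an open ball around $\bar s$. By continuity and compactness, there is $k_0$ such that every point of $\bar O$ enters $O$ at some time in $\{1,\dots,k_0\}$. Hence $K=\bigcup_{k=0}^{k_0}T^k(\bar O)$ is compact and $T(K)\subseteq K$.

Let $V\supset K$ be an open ball. The points of $\bar V$ also reach $O$ in bounded time, so $T^p(\bar V)\subseteq K\subset V$ for all large $p$. For such $p$ we have $\deg(I-T^p,V)=1$. By (F1), $\deg(I-T,V)\equiv1$ modulo every large prime, so it equals $1$. Excision extends this to every bounded open neighborhood of $\bar s$.

Finally, fix a small ball around $\bar s(h)$. For $h'$ near $h$, the degree of $I-T_G(\cdot,h')$ on this ball is still $1$. The ball thus contains a fixed point, which must be $\bar s(h')$. This proves continuity. ∎

The next lemma is of Borsuk–Ulam type. It matches $q+d$ variables using a sphere of dimension only $d$, because those variables satisfy $q$ equations of their own.

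**Lemma 2.** *Let $d\ge1$ and $q,r\ge0$, and let $\Omega\subset\mathbb R^{q+d}\times\mathbb R^r$ be bounded and open. Let*
$$\Phi_\xi(y,w)=\big(\phi(y),\,\psi(y,w,\xi)\big)\in\mathbb R^q\times\mathbb R^{d+r},\qquad\xi\in\mathbb D,$$
*with $\phi,\psi$ continuous. Suppose that no $\Phi_\xi$ vanishes on $\partial\Omega$ and that $\deg(\Phi_0,\Omega)$ is odd. Then there are $\xi\in S^d$ and $(y,w),(y,w')\in\Omega$ with*
$$\Phi_\xi(y,w)=\Phi_{-\xi}(y,w')=0 .$$

*Proof.* **Step 1: smoothing.** The hypotheses survive small uniform perturbations of $\phi$ and $\psi$ on $\bar\Omega\times\mathbb D$. Solutions of the perturbed problems accumulate at a solution of the original one, which cannot lie on $\partial\Omega$.

Fix $e\in S^d$. Approximate $\phi$ and $\psi$ by polynomials, and subtract a small constant vector given by Sard's theorem. We may then assume that $0$ is a regular value of $\phi$, of $\Phi_e$, and of $(y,w,\xi)\mapsto\Phi_\xi(y,w)$ on both $\Omega\times\mathbb D$ and $\Omega\times S^d$.

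Now $\mathcal M=\phi^{-1}(0)$ is a $d$-manifold without boundary. The zeros of $\Phi$ in $\Omega\times\mathbb D$ form a compact $(d+1)$-manifold $\Sigma$, whose boundary $Z$ is the part with $\xi\in S^d$. Let $\pi:Z\to S^d$ and $f:Z\to\mathcal M$ be the projections to $\xi$ and $y$. The map $f$ extends over $\Sigma$. The point $e$ is a regular value of $\pi$, and $|\pi^{-1}(e)|$ is odd because $\deg(\Phi_e,\Omega)$ is odd.

**Step 2: general position.** Suppose that the conclusion fails. Then
$$f(p)=f(p')\ \Longrightarrow\ \pi(p)\ne-\pi(p').\tag{2}$$
Since $Z$ is compact, small perturbations of $f$ preserve both (2) and the homotopy class of $f$. Nonsingularity of $f$ at the finitely many points of $\pi^{-1}(e)$ is an open and dense condition. We may therefore assume this condition together with the transversality in (F3).

Then $Y=\{(p,p'):p\ne p',\ f(p)=f(p')\}$ is a $d$-manifold without boundary. By (2),
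$$H(p,p',t)=\frac{(1-t)\pi(p)+t\pi(p')}{\|(1-t)\pi(p)+t\pi(p')\|}$$
defines a smooth map $Y\times[0,\frac12]\to S^d$.

Choose a regular value $e'$ of $H$ and of its restrictions to $t=0$ and $t=\frac12$. Take it so close to $e$ that $|\pi^{-1}(e')|$ is odd and both $\pi$ and $f$ are local diffeomorphisms at every point of $\pi^{-1}(e')$.

**Step 3: parity.** The set $H^{-1}(e')$ is compact. Indeed, a missing limit point would have the form $(p,p,t)$ with $\pi(p)=e'$, and $f$ is injective near such a $p$. So $H^{-1}(e')$ is a compact one-manifold and has an even number of boundary points. These are its points with $t\in\{0,\frac12\}$.

Those with $t=\frac12$ are paired by exchanging $p$ and $p'$. Their number is even.

Those with $t=0$ are the pairs with $\pi(p)=e'$ and $p'\in f^{-1}(f(p))\setminus\{p\}$. Near such a pair, $Y$ is parametrized by $p'$, and $H(\cdot,0)=\pi\circ f_p^{-1}\circ f$, where $f_p^{-1}$ is the local inverse at $p$. Regularity of $e'$ makes $f$ nonsingular at $p'$. Hence $f(p)$ is a regular value of $f$ for every $p\in\pi^{-1}(e')$.

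By (F2), each such $p$ has an odd number of partners $p'$. The number of boundary points with $t=0$ is therefore odd, a contradiction. ∎

Write $\bar x(h)$ for the action profile at $\bar s(h)$.

**Lemma 3.** *Fix $a\ne b$. Either let Assumption 1 hold and put $d=d_{b\to a}$, or let a continuous family of rest states $\bar s(h)$ be given and put $d=d_{a\to b}+d_{b\to a}+1$. Let $h_{-a}:\mathbb D\to\mathbb R^{N-1}$ be continuous. Suppose that numbers $h^-<h^+$ and $c$ satisfy*
$$\bar x_a(h^-,h_{-a}(\xi))>c>\bar x_a(h^+,h_{-a}(\xi))\qquad(\xi\in\mathbb D).\tag{3}$$
*Then there are $\xi\in S^d$ and $h_a\in(h^-,h^+)$ such that the two rest states $\bar s(h_a,h_{-a}(\pm\xi))$ have the same $m^{a\to b}$, the same $m^{b\to a}$, and action $c$ at $a$.*

*Proof.* Write $h=(h_a,h_{-a}(\xi))$ and $\bar h=(h^-+h^+)/2$.

**First case.** Let $G$ be a path on $\mathcal I$ in which $b$ is the only neighbor of $a$. Take as unknowns $y=(s^a,h_a,m)$, with $m\in\mathbb R^d$, and $w=s^{-a}$. Define
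$$
\begin{aligned}
\phi(y)&=\big(s^a-f_{a,G}(s^a,h_a,m),\ \ c-o_a(s^a,h_a)\big),\\
\psi(y,w,\xi)&=\big(m-g_{b\to a}(s^b,h_b),\ \ s^{-a}-[T_G(s,h)]^{-a}\big).
\end{aligned}
$$
Thus $q=n_a+1$. By Lemma 1, a zero of $\Phi_\xi$ has $s=\bar s(h)$, $m=m^{b\to a}$ and $\bar x_a(h)=c$.

Let $\Omega=\{\|s\|<R,\ h^-<h_a<h^+,\ \|m\|<R'\}$. Choose $R$ larger than $\|\bar s(h)\|$ on the compact set of costs involved. Then choose $R'$ larger than $\|g_{b\to a}\|$ for those costs and $\|s\|\le R$. By these choices and (3), no zero lies on $\partial\Omega$.

We compute the degree at $\xi=0$ through three homotopies.

1. Move the argument $m$ of $f_{a,G}$ linearly to $g_{b\to a}(s^b,h_b)$. The zero set does not change. Up to the order of coordinates, the map becomes $(s-T_G(s,h),\ c-o_a,\ m-g_{b\to a})$.
2. Move the last two blocks linearly to $h_a-\bar h$ and $m$. Every zero still has $s=\bar s(h)$ and $\|m\|<R'$. At $h_a=h^\pm$, the numbers $c-\bar x_a(h)$ and $h_a-\bar h$ have the same sign by (3). So no zero reaches $\partial\Omega$.
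3. Move the argument $h_a$ of $T_G$ linearly to $\bar h$. The zero set does not change.

The result is a product map, which has degree $1$ by Lemma 1. Hence $\deg(\Phi_0,\Omega)=\pm1$. Lemma 2 gives two rest states with the same $s^a$, $h_a$ and $m^{b\to a}$. They also have the same $m^{a\to b}=g_{a\to b}(s^a,h_a)$.

**Second case.** Take $q=r=0$, $y=(h_a,m,m')\in\mathbb R^d$, and
$$\psi=\big(c-\bar x_a(h),\ m-\bar m^{b\to a}(h),\ m'-\bar m^{a\to b}(h)\big),$$
where the bars denote values at $\bar s(h)$. Let $\Omega$ be the product of $(h^-,h^+)$ and a large ball. By (3), the linear homotopy to $(h_a-\bar h,m,m')$ has no zero on $\partial\Omega$. The degree is $1$, and Lemma 2 applies. ∎

### C. Proof of Theorem 1

Let $S$ contain exactly one of $a$ and $b$. Let $G$ be a path that runs through $S$, crosses the link $\{a,b\}$, and then runs through $S^c$. Give the MEDs in $S$ their states and costs from $(s,h)$, and the others theirs from $(s',h')$.

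The messages on $\{a,b\}$ agree in the two rest states. So on $G$, every MED receives exactly what it would receive in the rest state from which it was taken. The spliced state is therefore fixed on $G$. Applying accuracy to this constant trajectory shows that $(x_S,x'_{S^c})$ is a $\delta$-equilibrium for $(h_S,h'_{S^c})$.

Choose $S$ so that $S\setminus\{a\}=\{j\ne a:x_j>x'_j\}$, and put $a$ in $S$ exactly when $b\notin S$. Apply the preceding conclusion to $S$ and to $S^c$. The coordinatewise maximum and minimum of $x,x'$ are then both $\delta$-equilibria, for cost vectors with the same $h_a$.

In both profiles, MED $a$ plays the same interior action. That action is a best response to exactly one number $\hat\sigma$, so both rival totals lie within $\delta$ of $\hat\sigma$. These totals differ by $\|x-x'\|_1$. ∎

### D. Proofs of Theorems 2 and 3(a)

Let $d$ be as in the relevant case of Lemma 3. There is nothing to prove unless $d\le N-2$.

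**Theorems 2(a) and 3(a).** Choose $h^-$ so small and $h^+$ so large that the following holds for all $i$ and all $\sigma\in[-\delta,\sum_jC_j+\delta]$:
$$\mathrm{BR}_i(\sigma)=C_i\ \text{ if }h_i=h^-,\qquad \mathrm{BR}_i(\sigma)=0\ \text{ if }h_i=h^+ .$$
These two costs then force the actions $C_i$ and $0$ in every $\delta$-equilibrium.

For $j\ne a$, put $\nu_j=\kappa(1,j,\dots,j^d)$ with $\kappa>0$. Any $d+1$ of these vectors are linearly independent. The $(d+1)$-th smallest of the numbers $|\langle\nu_j,\xi\rangle|$ is therefore positive and continuous on $S^d$. Choose $\kappa$ so that it is always at least $1$. Define
$$h_j(\xi)=\frac{h^++h^-}{2}+\frac{h^+-h^-}{2}\,\Pi_{[-1,1]}\big[\langle\nu_j,\xi\rangle\big].$$
For every $\xi\in S^d$, at least $N-1-d$ indices $j\ne a$ satisfy $\{h_j(\xi),h_j(-\xi)\}=\{h^-,h^+\}$.

The actions at a rest state form a $\delta$-equilibrium, so (3) holds with $c=C_a/2$. Lemma 3 gives two rest states satisfying the hypotheses of Theorem 1. Their actions differ by $C_j$ for at least $N-1-d$ indices $j\ne a$. Hence
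$$2\Delta_a(d)\le\|x-x'\|_1\le2\delta .$$

**Theorem 2(b).** Let $h^0$ have an interior NE $x^0$. Near $h^0$, the NE is $M^{-1}(\bar P\mathbf 1-h)$. This map is injective, and its $a$-th coordinate strictly decreases in $h_a$ because $[M^{-1}]_{aa}>0$.

Take $h^\pm=h_a^0\pm\epsilon$ and $c=x_a^0$. Since $d+1\le N-1$, we may put $h_{-a}(\xi)=h^0_{-a}+\epsilon'(\xi,0,\dots,0)$. Condition (3) holds if $\epsilon$ is small and $\epsilon'$ is small relative to $\epsilon$.

Lemma 3 and Theorem 1 now give two distinct cost vectors with the same NE, a contradiction. All cost vectors used, including the spliced ones, lie in a small box around $h^0$. ∎

### E. Proof of Theorem 3(b)

Include $u_i$ in $s^i$ as a constant coordinate. The update becomes the linear map
$$T_G=A+\sum_{e\in G}w_e(G)\Lambda_e,$$
where $A$ is block diagonal and $w_e(G)$ is the Metropolis weight. For $e=\{i,j\}$, the vector $\Lambda_es$ has blocks $E_i(m^j-m^i)$ and $E_j(m^i-m^j)$ at $i$ and $j$, and zeros elsewhere. Both $A$ and $T_G$ preserve $u(s)$.

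Let $\mathcal R(s)=x(s)-M^{-1}u(s)$. Let $U$ be the subspace of states from which $\mathcal R(s_k)=0$ for all $k\ge0$ and all sequences of connected graphs. It is invariant under $T_G$ for every connected $G$.

Take a Hamiltonian cycle through $e$ and the path obtained by deleting $e$. All links of both graphs have weight $1/4$, so their updates differ by $\Lambda_e/4$. Thus $U$ is invariant under every $\Lambda_e$, and hence under $A$.

**The functionals $u_1,\dots,u_N$ are independent on $U$.** The space $U$ is the common kernel of finitely many maps $\mathcal R\,T_{G_t}\cdots T_{G_1}$. Fix a connected $G$ and any $s$. By uniform convergence, each of these maps tends to zero along $T_G^ks$, so $\operatorname{dist}(T_G^ks,U)\to0$. A linear combination of the $u_j$ is constant along this trajectory. If it vanishes on $U$, it therefore vanishes at every $s$ and is trivial.

**A state with no message from $a$.** Suppose that $d<N$, and fix $a$. Let $\mathcal F\subseteq U^*$ be spanned by the components of $m^a\circ A^k$ for $k\ge0$. The map $\mathcal D:\ell\mapsto\ell\circ(A-I)$ sends $\mathcal F$ into itself. The quotient $\mathcal F/\mathcal D\mathcal F$ is spanned by the $d$ components of $m^a$, so $\dim(\mathcal F\cap\ker\mathcal D)\le d$.

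All $N$ functionals $u_j$ lie in $\ker\mathcal D$, so one of them is outside $\mathcal F$. Hence some $s\in U$ has $u=u(s)\ne0$ and $m^a(A^ks)=0$ for all $k$. Every $A^ks$ lies in $U$ and so has the actions $x=M^{-1}u$.

**Splicing with zero.** Let $a\in S$ and $b\notin S$, and take the path $G$ of Appendix C. Let $P$ set the blocks outside $S$ to zero. It commutes with $A$.

For $e\subseteq S$ we have $\Lambda_ePA^ks=\Lambda_eA^ks\in U$. For all other links of $G$, including $\{a,b\}$, we have $\Lambda_ePA^ks=0$. By induction, $T_G^kPs-PA^ks\in U$. Therefore
$$(x_S,0)-M^{-1}(u_S,0)=\mathcal R(PA^ks)=\mathcal R(T_G^kPs)\to0 .$$
So $M(x_S,0)=(u_S,0)$, and row $b$ gives $\sum_{j\in S}x_j=0$. Taking $S=\{a\}$ and then $S=\{a,j\}$ for each $j\ne a$ yields $x=0$. Thus $u=0$, a contradiction. ∎

### F. Proof of Theorem 4 and Remark 2

**Step 1: a standard mixing estimate.** Let $P_k$ be $n\times n$ row-stochastic matrices with positive diagonals and all positive entries at least $w$. Draw an arc $i\to l$ when $[P_k]_{il}>0$. Suppose that one fixed index $o$ is reachable from every index using the arcs of each window $tB,\dots,(t+1)B-1$.

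In a running product, the set of rows with a positive entry in column $o$ never shrinks. It grows in each complete window until it contains all rows. A product of $nB$ consecutive matrices thus has all entries of column $o$ at least $w^{nB}$, and contracts spans by the factor $1-w^{nB}$. Consequently, $\zeta_{k+1}=P_k\zeta_k+\iota_k$ implies
$$\operatorname{sp}(\zeta_k)\le K'\Big(\rho^k\operatorname{sp}(\zeta_0)+\sum_{t<k}\rho^{k-1-t}\|\iota_t\|_\infty\Big),\tag{4}$$
where $K'$ and $\rho\in(0,1)$ depend only on $n,w,B$.

**Step 2: estimation errors.** For Algorithm 2, set $\mathcal T=\mathcal I$. In Steps 2 and 3, $x_k$ denotes the vector of actions in $\mathcal T$. Put $\theta_k=x_{k+1}-x_k$ and, for $i\in\mathcal T$,
$$e_k^i=\hat\sigma_k^i-\sum_{j\in\mathcal T\setminus\{i\}}x_k^j-\frac12\sum_{j\notin\mathcal T}C_j .$$
We claim that
$$\|e_k\|\le\mathcal E_k:=K_0\rho^k+K\sum_{t<k}\rho^{k-1-t}\|\theta_t\|,\tag{5}$$
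where $K$ and $\rho<1$ depend only on $N,B$, and $K_0$ may depend on the trajectory.

For Algorithm 1, fix $j\in\mathcal T$ and put $\zeta^i=z^{ij}-x^j$, so that $\zeta^j=0$. Apply (4) with $P_k$ equal to $W_k$ with row $j$ replaced by the $j$-th unit row, and with $o=j$. The input has entries $-\theta_k^j$ or $0$. Since $|\zeta^i|\le\operatorname{sp}(\zeta)$, summing over $j$ gives (5).

For Algorithm 2, put $\varepsilon^{ij}=v^{ij}-(x^j-x^i)$ and $\varepsilon^{ii}=0$. Writing $W=W_k$, substitution into the update gives, for $j\ne i$,
$$\varepsilon_{k+1}^{ij}=\sum_{l\ne j}W_{il}(\varepsilon_k^{lj}-\varepsilon_k^{li})-\tfrac12W_{ij}\varepsilon_k^{ji}-\theta_k^j+\theta_k^i .$$
Define an auxiliary array on $\mathcal I\times\mathcal I$ by $\zeta_0=\varepsilon_0$ and
$$
\begin{aligned}
\zeta_{k+1}^{ii}&=\sum_lW_{il}\zeta_k^{li}-\theta_k^i,\\
\zeta_{k+1}^{ij}&=\sum_{l\ne j}W_{il}\zeta_k^{lj}+\tfrac12W_{ij}(\zeta_k^{jj}+\zeta_k^{ji})-\theta_k^j\qquad(j\ne i).
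\end{aligned}
$$
Subtracting the first line from the second shows by induction that $\varepsilon_k^{ij}=\zeta_k^{ij}-\zeta_k^{ii}$.

The matrix of this recursion is row-stochastic, has a positive diagonal, and has positive entries at least $1/(2N+2)$. Every link $\{i,l\}$ provides the arcs $(i,j)\to(l,j)$ for all $j$, and the arc $(i,l)\to(l,i)$. In a window, arcs of the first kind move the first coordinate anywhere. Combined with arcs of the second kind, they move the second coordinate to any of its neighbors. The arcs of each window thus form a strongly connected graph.

So (4) applies. Since $e^i=\sum_j\varepsilon^{ij}$ and $|\varepsilon^{ij}|\le\operatorname{sp}(\zeta)$, we obtain (5).

**Step 3: convergence.** The MEDs in $\mathcal T$ face the game on $\mathcal T$ in which $\bar P$ is reduced by $\frac\gamma2\sum_{j\notin\mathcal T}C_j$. Let $r_k$ be the distance from $x_k$ to its NE, and put $\eta=\gamma/L$. The matrix of this game is symmetric with eigenvalues in $[\gamma,L]$. Since projections are nonexpansive, (1) and (5) give
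$$r_{k+1}\le(1-\alpha\eta)r_k+\alpha\eta\,\mathcal E_k,\qquad\|\theta_k\|\le\alpha(2r_k+\mathcal E_k).$$
Also $\mathcal E_{k+1}=\rho\,\mathcal E_k+K\|\theta_k\|$. For $V_k=\max\{r_k,2\mathcal E_k\}$ it follows that
$$V_{k+1}\le\max\{1-\alpha\eta/2,\ \rho+5\alpha K\}\,V_k .$$
Take $\alpha_0=\min\{1,(1-\rho)/(10K)\}$. Then $r_k$ and $\theta_k$ tend to zero linearly. By (4), the stored estimates converge linearly to the corresponding true values.

For $i\notin\mathcal T$, update (1) is a scalar contraction with factor $1-\alpha q_i/L$, driven by a linearly convergent estimate. It converges linearly as well. None of the limits depends on the initial state or on the graph sequence.

In the limit, (1) gives $x_i=\mathrm{BR}_i(\hat\sigma^i)$ for every $i$. The only error in $\hat\sigma^i$ comes from replacing $x_j\in[0,C_j]$ by $C_j/2$ for $j\notin\mathcal T\cup\{i\}$. This proves Theorem 4.

**Remark 2.** It suffices to verify (5) with $\mathcal T=\mathcal I$.

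For the initialized tracker, $m_{k+1}=W_km_k+\theta_k$ and $\sum_im_k^i=\sum_ix_k^i$. Hence $|e_k^i|\le N\operatorname{sp}(m_k)$, and (4) applies.

On a fixed tree, for $k\ge N$, the estimate $\hat\sigma_k^i$ is the sum of the rivals' actions, each delayed by fewer than $N$ steps. Then (5) holds with $\rho=1/2$, with $K$ depending only on $N$, and with $K_0$ covering the first $N$ steps. ∎
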